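\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\title{A telescoping proof of the trace approximation\\ for crossed random effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\err}{\mathrm{Err}}
\newcommand{\sumdot}{\text{\tiny$\bullet$}}
\newcommand{\ndj}{N_{\sumdot j}}
\newcommand{\wid}{W_{i\sumdot}}
\newcommand{\wdj}{W_{\sumdot j}}
\newcommand{\ssa}{\sigma^2_A}
\newcommand{\ssb}{\sigma^2_B}
\newcommand{\ssai}{\sigma^{-2}_A}
\newcommand{\ssbi}{\sigma^{-2}_B}
\newcommand{\bsa}{\boldsymbol{a}}

\begin{document}
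\maketitle

\begin{abstract}
Schall's algorithm for logistic regression with crossed random effects needs two partial traces of the inverse of a large matrix. \citet{gho22b} obtain iterations of linear cost by inverting only the diagonal. Their main theorem says that the resulting error is negligible compared with the number of levels of the factor. We give a half-page proof. One use of the Cauchy--Schwarz inequality bounds their error series by a telescoping one, and then it only remains to check that no column of the data is too sparsely observed. There is no spectral gap to estimate and no spectrum to split. The proof covers all growth exponents in the statement of the theorem, including those excluded by the auxiliary results in the original argument. It also gives a computable error bound for estimated weights and variance components.
\end{abstract}

\section{Introduction}

Ratings of products by customers are often modeled with one random effect for each of $R$ customers (rows) and one for each of $C$ products (columns). For a binary response, such a model can be fitted by the algorithm of \citet{schall}. Each update of the variance components uses the traces of the two diagonal blocks of $T^{-1}$, where $T$ is a matrix of order $R+C$. With $N\le RC$ observations, a standard inversion of $T$ takes $\Omega(N^{3/2})$ work, which is too much for large data sets.

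\citet{gho22b} replace $T$ by its diagonal, and this lowers the cost of the update to $O(N)$. The error in the row trace is
\begin{equation}\label{eq:err}
\err=\tr\Bigl(A^{-1}\sum_{k\ge1}M^k\Bigr),
\end{equation}
for a diagonal matrix $A$ and a positive semidefinite matrix $M$ defined below. Their main result, Theorem~2, is that $\err/R\to0$ in probability under a sparse random observation pattern. Our references to their statements and proofs are to the version dated December 2021.

The apparent obstacle is that the top eigenvalue of $M$ is close to one, so that \eqref{eq:err} converges slowly. The original proof derives the series by a Taylor expansion and checks its radius of convergence. It then estimates the gap between the top eigenvalue and one, counts the eigenvalues above a threshold, and treats the two parts of the spectrum separately. Those estimates use upper and lower bounds on all row and column sample sizes from \citet{gho22a}, which are quoted under an extra restriction on the growth of $R$ and $C$.

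Our observation is that the factor $A^{-1}$ cancels the slow convergence. If $\ssa$ is the variance of the row effects, then $A^{-1}\preceq\ssa(I-M)$ in the semidefinite order, for every observation pattern. Therefore
\[
\err\le\ssa\sum_{k\ge1}\bigl(\tr(M^k)-\tr(M^{k+1})\bigr)=\ssa\,\tr(M),
\]
and $\tr(M)$ is an explicit sum with one term per observation.

Section~\ref{sec:notation} sets out the notation and the assumptions. Section~\ref{sec:trace} proves the main theorem. It also recovers the eigenvalue count, which is no longer needed as a step, and treats estimated weights. Section~\ref{sec:discussion} compares the two proofs. Appendix~\ref{sec:appendix} has the proofs of the side results.

We end the introduction with some related work. The series \eqref{eq:err} and the idea of showing that $\tr(M)=o(R)$ are both due to \citet{gho22b}, whose proof is the only earlier one that we know. The matrix inequality above is a form of a familiar fact: eliminating one factor from a two-way layout leaves a graph Laplacian, which is positive semidefinite. \citet[Lemma~2.3]{herobin} give the corresponding bound on the top eigenvalue for two-way ridge regression. What we add is the use of the whole matrix inequality to telescope the series. For unpenalized effects, \citet[Theorem~2]{jw} compare variances with inverse degrees, through a bound that involves the spectral gap of the graph. Other ways to avoid inverting $T$ include variational EM \citep{ghandwani} and Krylov subspace methods \citep{pandolfi,kundig}. Our proofs use none of these results.

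\section{Notation and sampling model}\label{sec:notation}

The setting is that of \citet{gho22b}. The index $i$ runs over $1,\dots,R$ and $j$ runs over $1,\dots,C$. Put $Z_{ij}=1$ if the pair $(i,j)$ is observed and $Z_{ij}=0$ otherwise, so that column $j$ has $\ndj=\sum_iZ_{ij}$ observations. Each pair has a weight
\[
W_{ij}=\mu_{ij}(1-\mu_{ij})/\phi\in\bigl(0,1/(4\phi)\bigr],
\]
where $\mu_{ij}$ is its success probability given the random effects and $\phi>0$ is a dispersion parameter. The row and column effects have variances $\ssa,\ssb\in(0,\infty)$.

Let $B\in\real^{R\times C}$ have entries $B_{ij}=Z_{ij}W_{ij}$, row sums $\wid$ and column sums $\wdj$. Schall's matrix is
\[
T=\begin{pmatrix}A&B\\B^\tran&D\end{pmatrix},
\quad\text{where}\quad A=\diag(\wid+\ssai),\quad D=\diag(\wdj+\ssbi).
\]
The matrix in \eqref{eq:err} is
\[
M=A^{-1/2}BD^{-1}B^\tran A^{-1/2}.
\]
\citet{gho22b} write $C$ for our $D$ and $B_*B_*^\tran$ for our $M$.

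Limits are taken as a size parameter $S\to\infty$, with $\ssa$, $\ssb$ and $\phi$ fixed. For exponents $\rho,\kappa\in(0,1)$, the sampling model is
\begin{equation}\label{eq:model}
R=\lfloor S^\rho\rfloor,\quad C=\lfloor S^\kappa\rfloor,\quad
Z_{ij}\stackrel{\mathrm{ind}}{\sim}\mathrm{Bern}(p_{ij}),\quad p_{ij}\ge\frac{S}{RC}.
\end{equation}
The original model also has an upper bound $p_{ij}\le\Upsilon S/(RC)$, which we do not need. The assumption on the weights is unchanged:
\begin{equation}\label{eq:weights}
\lim_{S\to\infty}\Pr\Bigl(\min_{ij}W_{ij}>S^{-\psi}\Bigr)=1\quad\text{for all }\psi>0.
\end{equation}
The weights may depend on the $Z_{ij}$ in any way.

For symmetric matrices, $P\preceq Q$ means that $Q-P$ is positive semidefinite. If also $G\succeq0$, then $\tr(PG)\le\tr(QG)$, because the difference is the trace of $G^{1/2}(Q-P)G^{1/2}\succeq0$.

\section{Trace approximation}\label{sec:trace}

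We first bound $\err$ by a multiple of $\tr(M)$, with no assumption on the observation pattern. The sampling model is used only afterwards, to show that $\tr(M)$ is small.

\subsection{A telescoping bound}

\begin{lemma}\label{lem:telescope}
For any $B$ with nonnegative entries and any $\ssa,\ssb\in(0,\infty)$, the series in \eqref{eq:err} converges and
\[
0\le\err\le\ssa\,\tr(M).
\]
\end{lemma}
\begin{proof}
For $u\in\real^R$, the Cauchy--Schwarz inequality and $\wdj\le D_{jj}$ give
\[
u^\tran BD^{-1}B^\tran u
=\sum_j\frac{\bigl(\sum_iB_{ij}u_i\bigr)^2}{D_{jj}}
\le\sum_j\frac{\wdj}{D_{jj}}\sum_iB_{ij}u_i^2
\le\sum_i\wid u_i^2.
\]
That is, $BD^{-1}B^\tran\preceq A-\ssai I$. Multiplying on both sides by $A^{-1/2}$ and rearranging,
\begin{equation}\label{eq:key}
A^{-1}\preceq\ssa(I-M).
\end{equation}
Thus $I-M$ is positive definite while $M\succeq0$, and so the series converges. Because $M^k\succeq0$, inequality \eqref{eq:key} gives
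\[
0\le\tr(A^{-1}M^k)\le\ssa\bigl(\tr(M^k)-\tr(M^{k+1})\bigr).
\]
Now sum over $k\ge1$.
\end{proof}

This also confirms that \eqref{eq:err} is the error of interest. The Schur complement $A-BD^{-1}B^\tran=A^{1/2}(I-M)A^{1/2}$ is invertible, and its inverse is the upper left block $T^*_{11}$ of $T^{-1}$. Hence
\begin{equation}\label{eq:meaning}
\tr(T^*_{11})=\tr\bigl(A^{-1}(I-M)^{-1}\bigr)=\tr(A^{-1})+\err.
\end{equation}

\subsection{Error under the sampling model}

Let $h=\max_{ij}B_{ij}/D_{jj}$. This is the largest leverage that one observation has on the shrunken mean of its column. Then
\begin{equation}\label{eq:trm}
\tr(M)=\sum_{ij}\frac{B_{ij}}{A_{ii}}\,\frac{B_{ij}}{D_{jj}}
\le h\sum_i\frac{\wid}{A_{ii}}\le hR.
\end{equation}
The leverage is small as soon as every column has many observations.

\begin{proposition}\label{prop:leverage}
Assume \eqref{eq:model} and \eqref{eq:weights}. Then for any $\psi>0$,
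\[
\lim_{S\to\infty}\Pr\bigl(h\le S^{\psi+\kappa-1}/(2\phi)\bigr)=1.
\]
\end{proposition}
\begin{proof}
We use the method of \citet{chernoff}. Put $m=S^{1-\kappa}$. For each $j$ we have $\sum_ip_{ij}\ge m$, and so $\e(2^{-\ndj})=\prod_i(1-p_{ij}/2)\le e^{-m/2}$. By Markov's inequality and a union bound,
\[
\Pr\Bigl(\min_j\ndj\le m/2\Bigr)\le S^\kappa(2/e)^{m/2}\to0.
\]
Together with \eqref{eq:weights}, this shows that $\min_jD_{jj}\ge S^{-\psi}m/2$ with probability tending to one. Finally, $B_{ij}\le1/(4\phi)$.
\end{proof}

Both theorems of \citet{gho22b} now follow, and we keep their numbering. The second is the main one, and its proof does not use the first.

\begin{theorem}\label{thm:count}
Assume \eqref{eq:model} and \eqref{eq:weights} with $\rho,\kappa\in(0,1)$, and let $\lambda_1,\dots,\lambda_R$ be the eigenvalues of $M$. There is an $\alpha<1$ for which
\[
\lim_{S\to\infty}\Pr\bigl(\#\{i:\lambda_i>\delta\}>R^\alpha\bigr)=0\quad\text{for all }\delta>0.
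\]
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{sec:proof:count}.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:model} and \eqref{eq:weights} with $\rho,\kappa\in(0,1)$. Then
\[
\lim_{S\to\infty}\Pr(\err>\gamma R)=0\quad\text{for all }\gamma>0.
\]
\end{theorem}
\begin{proof}
Fix $\psi\in(0,1-\kappa)$. By Lemma~\ref{lem:telescope}, inequality \eqref{eq:trm} and Proposition~\ref{prop:leverage},
\[
\frac{\err}{R}\le\ssa h\le\frac{\ssa}{2\phi}\,S^{\psi+\kappa-1}
\]
with probability tending to one. The right side tends to zero.
\end{proof}

Exchanging rows and columns shows that the error in the column trace, divided by $C$, also tends to zero in probability.

\subsection{Error with estimated weights}\label{sec:estimated}

The algorithm forms $T$ from its current estimates of the weights and variances. Lemma~\ref{lem:telescope} and inequality \eqref{eq:trm} are deterministic, so they apply to those estimates as they stand. Given fitted row effects $\hat\bsa\in\real^R$, Schall's update of $\ssa$ and its diagonal approximation are
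\[
\hat\sigma^2_{\mathrm{exact}}=\frac{\Vert\hat\bsa\Vert^2}{R-\nu_A}
\quad\text{and}\quad
\hat\sigma^2_{\mathrm{diag}}=\frac{\Vert\hat\bsa\Vert^2}{R-\tilde\nu_A},
\]
where $\nu_A=\tr(T_{11}^*)/\ssa$ and $\tilde\nu_A=\tr(A^{-1})/\ssa$ are evaluated at the current estimates.

\begin{proposition}\label{prop:update}
For any nonempty observation pattern, any positive weights and any $\ssa,\ssb\in(0,\infty)$,
\[
0\le\nu_A-\tilde\nu_A\le\tr(M)
\quad\text{and}\quad
(1-h)\,\hat\sigma^2_{\mathrm{exact}}\le\hat\sigma^2_{\mathrm{diag}}\le\hat\sigma^2_{\mathrm{exact}}.
\]
\end{proposition}
\begin{proof}
This is proved in Appendix~\ref{sec:proof:update}.
\end{proof}

Both $\tr(M)$ and $h$ take $O(N)$ work, so these bounds can be evaluated at every iteration. Also, $h$ is at most the largest ratio $W_{ij}/\wdj$ over observed pairs. That ratio involves neither variance component, so no growth condition on their estimates is required.

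\section{Discussion}\label{sec:discussion}

The original proof bounds $A^{-1}$ and $(I-M)^{-1}$ separately. Its bound for the first is governed by the smallest row sample size, and its bound for the second by the largest sample sizes. These must then be shown to be comparable. Inequality \eqref{eq:key} compares the two matrices directly, and so row sample sizes never enter our proof. The constant in the resulting Lemma~\ref{lem:telescope} is the best possible, as Appendix~\ref{sec:sharp} shows.

The shorter argument also covers more cases. Theorem~2 of \citet{gho22b} is stated for $\rho,\kappa\in(0,1)$, but the results invoked in its proof assume $\max(2\rho+\kappa,\rho+2\kappa)<2$. We have not used that condition in either theorem. The difference matters at realistic sizes. Their Stitch Fix example has $R=744{,}482$, $C=3{,}547$ and $N=5{,}000{,}000$. Taking $S=N$ gives $\rho\doteq0.88$ and $\kappa\doteq0.53$, so that $2\rho+\kappa>2$.

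Two questions about the algorithm lie outside both proofs. One is whether the fitted weights satisfy \eqref{eq:weights}. The other is how close the limits of the exact and approximate iterations are, since Proposition~\ref{prop:update} compares only single updates from a common starting point.

\appendix
\section{Remaining proofs}\label{sec:appendix}

\subsection{Proof of Theorem~\ref{thm:count}}\label{sec:proof:count}

As in \citet{gho22b}, we count eigenvalues with the trace. Fix $\psi\in(0,1-\kappa)$ and choose $\alpha<1$ with $\alpha\rho>\rho+\psi+\kappa-1$. The $\lambda_i$ are nonnegative, so \eqref{eq:trm} and Proposition~\ref{prop:leverage} give
\[
\#\{i:\lambda_i>\delta\}\le\frac{\tr(M)}{\delta}\le\frac{S^{\rho+\psi+\kappa-1}}{2\phi\delta}
\]
with probability tending to one. The right side is $o(R^\alpha)$ for every $\delta>0$.

\subsection{Proof of Proposition~\ref{prop:update}}\label{sec:proof:update}

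By \eqref{eq:meaning} we have $\nu_A-\tilde\nu_A=\err/\ssa$, so the first claim is Lemma~\ref{lem:telescope}. Next,
\[
R-\tilde\nu_A=\sum_i\Bigl(1-\frac{\ssai}{A_{ii}}\Bigr)=\sum_i\frac{\wid}{A_{ii}}>0,
\]
and so \eqref{eq:trm} gives $\tr(M)\le h(R-\tilde\nu_A)$. Therefore
\[
(1-h)(R-\tilde\nu_A)\le R-\nu_A\le R-\tilde\nu_A.
\]
All three quantities are positive because $h<1$, and the second claim follows.

\subsection{Sharpness of Lemma~\ref{lem:telescope}}\label{sec:sharp}

Let every $B_{ij}$ equal the same $w>0$. Put $\theta_A=Cw/(Cw+\ssai)$ and $\theta_B=Rw/(Rw+\ssbi)$. Then $A^{-1}=\ssa(1-\theta_A)I$, and $M$ has rank one with trace $\theta_A\theta_B$. Summing the geometric series in \eqref{eq:err},
\[
\frac{\err}{\ssa\,\tr(M)}=\frac{1-\theta_A}{1-\theta_A\theta_B},
\]
which tends to one as $\ssb\to\infty$.

\end{document}
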